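\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{titlesec}
\renewcommand{\thesection}{\Roman{section}}
\titleformat{\section}{\normalfont\large\scshape\centering}{\thesection.}{0.5em}{}
\titleformat{\subsection}{\normalfont\itshape}{\ \Alph{subsection}.}{0.5em}{}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbf{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\D}{\mathcal{D}}

\title{When the Commutator Relaxation Is Exact:\\ Classification and Polynomial-Time Recognition\\ of Compact Regular Graphs}
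\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The permutation symmetries of a covariance matrix $\R$ can be sought by minimizing the commutator with $\R$ over a continuous set of matrices and rounding the result. The basis-free version of this method works with the polytope of doubly stochastic matrices that commute with $\R$, and it is exact when every vertex of that polytope is a permutation matrix. Graphs whose adjacency matrices have this property are the \emph{compact} graphs introduced by Tinhofer in 1986. Characterizing them and recognizing them efficiently is a long-standing problem. We solve it for all regular graphs, and more generally for all real symmetric matrices with constant row sums. The main result classifies the compact multiplicity-free permutation groups: they are exactly those assembled, by one generalized wreath construction, from layers of regular, symmetric and dihedral type. The classification gives a polynomial-time algorithm that decides whether the relaxation is exact and, if it is, returns the full symmetry group and its layers, with no prior knowledge of the group or its coordinates. A polynomial-time test was previously known for regular graphs of prime order. The proof uses linear programming duality and elementary group theory, and does not use the classification of finite simple groups.
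\end{abstract}

\medskip\noindent\textbf{Index Terms}: Group selection, commutator relaxation, compact graphs, doubly stochastic matrices, permutation polytopes, association schemes.

\section{Introduction}

Group-averaged covariance estimation~\cite{ad} requires a group of permutations that commute with a Hermitian matrix $\R\in\mathbb C^{M\times M}$. Let $\Aut(\R)$ be the group of all such permutations. Thornton~\cite{dc} searches for it by minimizing the double-commutator form $\|[\A,\R]\|_F^2$ over the span of some candidate generators and rounding the minimizer to a permutation. The outcome depends on the candidates, and rounding can leave $\Aut(\R)$. Complete recovery is obtained in~\cite{dc} for five families of groups in known coordinates. Open problem (O2) of that paper asks for a structural theorem to replace such a list.

The dependence on candidates disappears if we admit all convex combinations of permutation matrices. The zero set of the form is then the polytope
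\[
\D(\R)=\{\X \text{ doubly stochastic}: \X\R=\R\X\}.
\]
A matrix $\A$ is rounded by finding a vertex of $\D(\R)$ that maximizes $\langle\A,\X\rangle_F$. This returns a symmetry for every $\A$ precisely when $\D(\R)$ is the convex hull of $\Aut(\R)$. In that case $\R$ is called \emph{compact}.

\begin{problem}[Exactness]\label{prob}
Which matrices are compact, and can they be recognized in polynomial time?
\end{problem}

A transitive symmetry group forces constant row sums. Call a Hermitian matrix \emph{balanced} if its row sums are constant and it commutes with its entrywise conjugate. This class contains every real covariance with a transitive symmetry group, every complex covariance with a transitive Abelian one, and the adjacency matrix of every regular graph. We solve Problem~\ref{prob} for balanced matrices.

\subsection{The Exactness Landscape}

For adjacency matrices, Problem~\ref{prob} goes back to Tinhofer~\cite{t86,t91}, who showed that isomorphism of compact graphs is decidable in polynomial time. Complete graphs are compact by Birkhoff's theorem, and cycles and trees are compact as well~\cite{t86}. A fractional vertex certifies that a graph is not compact, but the definition offers no short certificate that it is. Arvind, K\"obler, Rattan and Verbitsky~\cite{akrv} record both characterization and recognition as open.

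\subsection{Contributions}

\begin{enumerate}
\item We classify the compact multiplicity-free permutation groups, in every degree (Theorem~\ref{thm:groups}).
\item We deduce a characterization of compact balanced matrices, and so of compact regular graphs (Theorem~\ref{thm:matrices}).
\item We recognize these matrices in polynomial time and recover their symmetry groups in unknown coordinates (Theorem~\ref{thm:alg}).
\end{enumerate}

\subsection{Related Work}

\textbf{Compact graphs.} Schreck and Tinhofer~\cite{st} studied circulants of prime order. Godsil~\cite{godsil} proved that a compact regular graph has a generously transitive automorphism group, and gave a polynomial-time test for regular graphs of prime order. Our passage from matrices to groups is his argument. Graphs identified by color refinement are compact~\cite{akrv}, but few regular graphs are of this kind. Recent work relates compactness to quantum automorphisms~\cite{bcgs}. Dym~\cite{dym} studied exactness for generic weighted graphs with reflective symmetries.

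\textbf{Compact groups.} Compact permutation groups were studied by Brualdi~\cite{brualdi} and by Evdokimov, Karpinski and Ponomarenko~\cite{ekp}. The latter paper constructs examples and settles Frobenius groups and the Johnson and Hamming schemes. The sufficiency half of our classification is close to these constructions and to the known description of dihedral polytopes~\cite{bhnp}. The main new content is necessity.

\textbf{Tools.} The construction that joins our layers is a special case of the wedge product of association schemes~\cite{muz}. Indecomposable elements come from Guralnick and Perkinson~\cite{gp}. Inequality~\eqref{eq:rect} is a form of the Clauser--Horne--Shimony--Holt inequality~\cite{chsh}.

\section{Mathematical Preliminaries}

\subsection{Colors and Cells}

Let $G$ be a transitive group on a set $\Omega$ of size $M$. We identify a permutation with its matrix. The entry of $\sum\lambda_g g$ at $x\to y$ is $\sum_{gx=y}\lambda_g$, and $g$ \emph{fits} a matrix if all entries $x\to gx$ are positive. For a block $B$, we write $G_B$ for its stabilizer, $G^B$ for the group induced on it, and $G_{[B]}$ for the subgroup fixing every point outside it.

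The orbits of $G$ on $\Omega^2$ are its \emph{colors}. The color of $(x,y)$ is $r(x,y)$, and $s^*$ is the transpose of $s$. A set $s(x)=\{y:r(x,y)=s\}$ is a \emph{suborbit}, and its size $k(s)=k(s^*)$ is the \emph{valency}. The color $r(x,y)$ is \emph{thin} if its valency is $1$, that is, if $G_x=G_y$.

The adjacency matrices $\A_s$ span the commutant of $G$. By the double centralizer theorem, the span of $G$ consists of the matrices commuting with every $\A_s$. The transitive group $G$ is \emph{multiplicity-free} if the $\A_s$ commute. The ends of a path with colors $s,t$ are then also joined by a path with colors $t,s$. This property passes to each $G^B$ and to the action on any block system.

A \emph{cell} is a set $[x\to y]=\{g\in G:gx=y\}$. We identify subsets of $G$ with their indicator functions, and write $[x\to Y]$ and $[X\to y]$ for sums of cells. The \emph{share} of a set $F$ in a cell $c$ is $|F\cap c|/|c|$. Two facts are used throughout.

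\begin{itemize}
\item[(F1)] If $g$ is uniform in $[x\to y]$ and $r(x,x')=s$, then $gx'$ is uniform in $s(y)$. So $[x'\to y']$ has share $1/k(s)$ in $[x\to y]$ if $r(y,y')=s$, and share $0$ otherwise.
\item[(F2)] $[\beta\to s^*(\alpha)]=[s(\beta)\to\alpha]$, since both sides describe the event $r(g\beta,\alpha)=s$.
\end{itemize}

A \emph{congruence} is a $G$-invariant equivalence relation. Bars denote classes and induced objects. A suborbit $s(x)$ meets a certain number of classes, its \emph{width}, each in the same number of points, its \emph{degree}. Both numbers are the same for $s$ and $s^*$ when the kernel of the action on classes is transitive on each class, as it will always be below. The color is a \emph{matching} if its degree is $1$, and \emph{saturated} if $s(x)$ is a union of classes.

\subsection{Compact Groups}

The group $G$ is \emph{compact} if every entrywise nonnegative matrix in its real span is a nonnegative combination of its elements. It is enough that some element fits each such nonzero matrix, since we can then subtract a multiple and shrink the support.

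\begin{lemma}[Cell Decomposition]\label{lem:dual}
$G$ is compact if and only if every nonnegative function in the span of the cells is a nonnegative combination of cells. In that case, if $c_0,\dots,c_m$ are cells and $c_1+\dots+c_m-c_0\ge0$, then this function is a sum of $m-1$ cells.
\end{lemma}

\begin{proof}
Compactness equates two polyhedral cones in the span of $G$. By Farkas' lemma, the two sets of functions in the statement are their duals. For the last claim, the support of a nonzero nonnegative integer function in the span contains a cell. Subtract it and repeat. All cells have the same size.
\end{proof}

\begin{lemma}[Inheritance]\label{lem:inh}
Let $G$ be compact and multiplicity-free, with center $Z$.
\begin{enumerate}
\item[(i)] Every permutation preserving all colors lies in $G$.
\item[(ii)] The thin colors are the graphs of the elements of $Z$.
\item[(iii)] The kernel $N$ of the action on the classes of a congruence is transitive on each class, and $\bar G=G/N$ is compact.
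\item[(iv)] If $B$ is the preimage of an orbit of the center of $\bar G$, then $G^B$ is compact.
\end{enumerate}
\end{lemma}

\begin{proof}
A permutation as in (i), the matrix of a thin color, and the matrix of a congruence all commute with every $\A_s$. Each is therefore a nonnegative combination of elements of $G$. This gives (i), (ii) and the transitivity in (iii). If $\sum\lambda_g\bar g\ge0$, then $\sum_g\sum_{n\in N}\lambda_g gn\ge0$. Decomposing this matrix and projecting proves (iii).

For (iv), all classes in $B$ have the same stabilizer $H$. Let $f\ge0$ be a linear combination of cells $[x\to y]$ with $x,y\in B$. Each such cell lies in one coset $gH$, so we may assume that $f$ is supported on one coset, with $g\in G_B$. Then $f$ is a nonnegative combination of cells $[x\to y]\subseteq gH$. For these $G_x\le H$, so $G_{\bar x}=NG_x=H$ and $x,y\in B$. Apply Lemma~\ref{lem:dual}.
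\end{proof}

\section{The Classification}

\begin{definition}[Elementary Groups]
Let $K$ be the subgroup of $G$ generated by the point stabilizers. Call $G$ \emph{elementary} if it has one of three types.
\begin{enumerate}
\item[(E1)] \emph{Regular}: $K=1$.
\item[(E2)] \emph{Symmetric}: $G=S_m\times A$ acting on $\{1,\dots,m\}\times A$, with $m\ge4$ and $A$ Abelian.
\item[(E3)] \emph{Dihedral}: the point stabilizers have order $2$, and $K=A\sqcup At$, where $A$ is an Abelian group inverted by $t$ and $At$ is exactly the set of nonidentity elements with a fixed point.
\end{enumerate}
\end{definition}

In type (E3), the elements of $A$ are \emph{rotations} and those of $At$ are \emph{reflections}. The cells inside $K$ are exactly the pairs formed by one rotation and one reflection.

\begin{definition}[Split Blocks and Layers]
A block $B\ne\Omega$ is \emph{split} if $G_{[B]}\ne1$ and, for $x\in B$, every element of $G_x$ agrees on $B$ with an element of $G_{[B]}$. Let $N_B$ be the direct product of the conjugates of $G_{[B]}$. Recursively, $G$ is \emph{layered} if it is elementary, or if it has a split block $B$ such that $G^B$ is elementary and the action of $G/N_B$ on the $N_B$-orbits is layered.
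\end{definition}

The blocks of a wreath product are split. The definition also allows $G_{[B]}$ to be intransitive on $B$, in which case $G^B$ permutes its orbits regularly.

\begin{theorem}[Classification]\label{thm:groups}
A multiplicity-free permutation group is compact if and only if it is layered.
\end{theorem}

For balanced $\R$, let $\mathcal W$ be the algebra generated by $\I$, $\R$, the entrywise conjugate of $\R$, and the all-ones matrix $\J$. It is commutative. For real $\R$, its dimension is one more than the number of distinct eigenvalues of $\R$ on $\mathbf 1^\perp$.

\begin{theorem}[Exactness Criterion]\label{thm:matrices}
A balanced matrix $\R$ is compact if and only if $\Aut(\R)$ is transitive, has exactly $\dim\mathcal W$ orbits on pairs, and is layered.
\end{theorem}

\begin{proof}
Put $G=\Aut(\R)$. The positive matrix $\J/M$ lies in $\D(\R)$, so $\D(\R)$ spans the commutant of $\mathcal W$. If $\R$ is compact, it follows that $G$ is transitive and has commutant $\mathcal W$. As $\mathcal W$ always lies in that commutant, this equality is the stated dimension condition. When it holds, $G$ is multiplicity-free and $\D(\R)$ is the set of doubly stochastic matrices in the span of $G$. Then $\R$ is compact exactly when $G$ is, and Theorem~\ref{thm:groups} applies.
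\end{proof}

\begin{lemma}[Sufficiency]\label{lem:suff}
Elementary groups are compact. A multiplicity-free group with a split block $B$ is compact if and only if $G^B$ and $G/N_B$ are compact.
\end{lemma}

\begin{proof}
Elements of different cosets of $K$ never agree at a point, so for an elementary group we need only consider the span of $K$. Type (E1) is trivial and (E2) is Birkhoff's theorem. In type (E3), nonnegativity says that $\lambda_a+\lambda_b\ge0$ for all rotations $a$ and reflections $b$. Subtract $\min_a\lambda_a$ from each $\lambda_a$ and add it to each $\lambda_b$. The matrix is unchanged and all coefficients become nonnegative.

Let $B$ be split. An element that fixes one $N_B$-orbit in $B$ acts on $B$ as an element of $G_{[B]}$. In particular, $N_B$ is the kernel of the action on its orbits.

Suppose that $G$ is compact. Then so is $G/N_B$. For $G^B$ it again suffices to consider combinations of elements of $G_{[B]}$. If such a combination is nonnegative on $B$, it is nonnegative on $\Omega$, and we can decompose it in $G$.

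Conversely, let $\X\ne0$ be nonnegative and in the span of $G$. Some element of $G/N_B$ fits the induced matrix, and after translating we may assume it is the identity. For each translate $B'$ of $B$, keep the entries $x\to y$ with $x\in B'$ and $y\in N_Bx$. They form a nonzero nonnegative matrix in the span of $G_{[B']}$. Some element of $G^{B'}$ fits it, and that element lies in $G_{[B']}$. The product of these elements fits $\X$.
\end{proof}

The next two sections and the appendices prove the following statement.

\begin{proposition}[Structure]\label{prop:main}
A compact multiplicity-free group is elementary or has a split block.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
Layered groups are compact by Lemma~\ref{lem:suff}. Let $G$ be compact and not elementary, and choose a minimal split block $B$. An element of $G^B$ with a fixed point lies in $G_{[B]}$, so a split block of $G^B$ would be split for $G$. Hence $G^B$ has none, and it is elementary by Lemma~\ref{lem:suff} and Proposition~\ref{prop:main}. Apply induction to $G/N_B$.
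\end{proof}

\section{Covering Inequalities}

From now on $G$ is compact and multiplicity-free. The method is to cover a point stabilizer by other cells and subtract it. By Lemma~\ref{lem:dual}, what remains must again be a sum of cells.

\subsection{Two Short Obstructions}

\begin{lemma}\label{lem:short}
(i) No cell is contained in a symmetric difference $G_x\triangle G_y$. (ii) If $|G_x|=2$, then $G$ has type (E3).
\end{lemma}

\begin{proof}
(i) Such a cell $c=gG_w$ equals neither stabilizer, so each has share $1/2$ in it. The two halves are complementary cosets. Hence $G_w\cap G_x=G_w\cap G_y$, and this group is $G_x\cap G_y$ and has index $2$ in both. So $c=G_x\triangle G_y$. The function $G_x+G_y-c$ is then nonzero and nonnegative, with support smaller than a cell.

(ii) The cells are the pairs $\{g,gt\}$ with $t$ in the set $I$ of involutions that fix a point. For $t_1,t_2,t_3\in I$, the function
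\[
\{1,t_1\}-\{t_1,t_1t_2\}+\{t_1t_2,t_1t_2t_3\}
\]
must be a cell, so $t_1t_2t_3\in I$. Thus $I=At$, where $A$ is the group of products of even length. All elements of $At$ are involutions, so $t$ inverts $A$ and $A$ is Abelian.
\end{proof}

\subsection{Mixed Covers}

Fix points $\delta,\alpha,\beta$ with $G_\alpha\ne G_\delta\ne G_\beta$, and a color $q$. Put
\begin{align*}
Y&=\{y\in G_\delta\beta: r(y,\alpha)\ne q\},\\
X&=\{x\in G_\delta\alpha: r(\beta,x)=q\},\\
E&=[\beta\to Y]+[X\to\alpha].
\end{align*}
By (F2), the \emph{row cells} $[\beta\to y]$ and the \emph{column cells} $[x\to\alpha]$ of $E$ are pairwise disjoint and cover $G_\delta$. By Lemma~\ref{lem:dual}, $E$ has a second partition into $|X|+|Y|$ cells, one of which is $G_\delta$. Call these the \emph{partners}. No partner is a row or column cell, since each of those meets $G_\delta$ without being equal to it.

For any cell $c\subseteq E$, the sets $O=c\beta$ and $O'=c^{-1}\alpha$ are suborbits, and
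\begin{equation}\label{eq:partner}
\begin{gathered}
O\subseteq Y\cup q^*(\alpha),\qquad O'\cap q(\beta)\subseteq X,\\
\frac{|O\cap Y|}{|O|}+\frac{|O'\cap X|}{|O'|}=1 .
\end{gathered}
\end{equation}
The two fractions are the shares of the rows and of the columns in $c$.

Let $\Delta=s(\delta)$. For $\alpha\in\Delta$, the numbers $|q(\alpha)\cap\Delta|$ and $|q^*(\alpha)\cap\Delta|$ are equal and independent of $\alpha$. We say that $q$ \emph{occurs} in $\Delta$ if they are positive, and is \emph{full} if they equal $k(q)$.

\begin{lemma}[One Nonfull Color]\label{lem:one}
Let $q$ occur in $\Delta$ without being full. Put $k=|\Delta|$ and fix $\alpha\in\Delta$. Assume that either
\begin{enumerate}
\item[(a)] $k$ is the least valency of a nonthin color, or
\item[(b)] $q=q^*$, and for no $a\in G_\alpha$ does the set $(\Delta\setminus q(\alpha))\cup a(\Delta\cap q(\alpha))$ contain a suborbit of size strictly between $1$ and $k$.
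\end{enumerate}
Then every other color occurring in $\Delta$ is full.
\end{lemma}

\begin{proof}
Form the mixed cover with $\beta=\alpha$. It has $k$ cells, and $G_\alpha$ is a row cell. We claim that each of these cells has share $1/k$ in each partner. Under (a), this holds because no share exceeds $1/k$. Under (b), a partner containing $a\in G_\alpha$ has $O=aO'$ and $|O|>1$. By~\eqref{eq:partner}, $O\subseteq Y\cup aX$, so equality holds. The claim follows for this partner. It takes $k$ such partners to cover $G_\alpha$, so there are no others.

Thus each partner $[\gamma_j\to\delta_j]$ satisfies $G_{\gamma_j}\alpha\supseteq X$ and $G_{\delta_j}\alpha\supseteq Y$, and these two suborbits have the same color, of valency $k$. Take $x\in X$ and $y\in Y$. By (F1), every partner has share $1/k$ in $[x\to y]$, so $[x\to y]\subseteq E$.

Suppose that $r(y,\alpha)$ is not full, and choose $y'\notin\Delta$ with $r(y',\alpha)=r(y,\alpha)$. By~\eqref{eq:partner}, $y'$ lies in no $G_{\delta_j}\alpha$. So $[x\to y']$ meets no partner, and hence no column cell. By (F1), $[x\to y]$ meets no column cell either. Therefore $[x\to y]\subseteq[\alpha\to Y]$, which says that $q^*(y)\subseteq\Delta$. This contradicts the choice of $q$.
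\end{proof}

\begin{lemma}[Least Valency]\label{lem:least}
Let $s$ have the least valency $k$ among nonthin colors. If $k\ge3$ and no thin color joins two distinct points of $s(\delta)$, then there is a congruence with classes of size $k+1$ in which all pairs of distinct congruent points have the same color.
\end{lemma}

The proof compares two partitions of a mixed cover by a counting argument. It is given in Appendix~\ref{app:least}.

\subsection{Rectangles}

Let $s,t$ be colors, $\alpha\in s(\delta)$ and $\beta\in t(\delta)$. By commutativity there is a point $\gamma\in s(\beta)\cap t(\alpha)$. If it is unique, then every element fixing $\alpha$ and $\beta$ fixes $\gamma$. Hence
\begin{equation}\label{eq:rect}
\begin{split}
f={}&[\beta\to t(\delta)\setminus\beta]+[\alpha\to s(\delta)\setminus\alpha]\\
&+G_\gamma-G_\delta\ \ge\ 0 .
\end{split}
\end{equation}

\begin{lemma}[Valency Two]\label{lem:two}
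Let $s(\delta)=\{\alpha,\alpha'\}$ and $t(\delta)=\{\beta,\beta'\}$ have size two. If $r(\alpha,\alpha')\ne r(\beta,\beta')$, then $G_\delta\cap G_\alpha=G_\delta\cap G_\beta$.
\end{lemma}

\begin{proof}
Otherwise $G_\delta$ is transitive on $s(\delta)\times t(\delta)$. As $\A_s$ is normal, the two points of any set $s(x)$ or $s^*(x)$ are joined by $r(\alpha,\alpha')$, and similarly for $t$. So any three corners of the rectangle $\delta,\alpha,\beta,\gamma$ determine the fourth. It follows that $\A_t\A_s$ and $\A_t^T\A_s$ are each supported on a single color. Also~\eqref{eq:rect} holds, and $f$ is a sum of two cells.

Put $\mathbf S=\A_s/2$ and $\mathbf T=\A_t/2$. Since $\Tr\mathbf S\mathbf S^T=\Tr\mathbf T\mathbf T^T=M/2$,
\[
\Tr(\I-\mathbf S\mathbf S^T)(\I-\mathbf T\mathbf T^T)=\Tr\mathbf S\mathbf S^T\mathbf T\mathbf T^T>0 .
\]
So the color matrices have a common eigenspace on which $\mathbf S$ and $\mathbf T$ have eigenvalues $\sigma,\tau$ of modulus less than $1$. Let $\hat x$ be the normalized projection onto it of the basis vector at $x$. Up to a fixed choice of conjugation, $\langle\hat x,\hat y\rangle$ is the eigenvalue of $r(x,y)$ divided by its valency. The Gram matrix of $\hat\delta,\hat\alpha,\hat\beta,\hat\gamma$ is therefore
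\[
\begin{pmatrix}1&\tau\\ \bar\tau&1\end{pmatrix}\otimes\begin{pmatrix}1&\sigma\\ \bar\sigma&1\end{pmatrix}.
\]
These four vectors are independent, and by symmetry so are $\hat\delta,\hat\alpha',\hat\beta'$. Hence
\[
\hat\beta'\hat\beta^*+\hat\alpha'\hat\alpha^*+\hat\gamma\hat\gamma^*-\hat\delta\hat\delta^*
\]
has rank at least $3$. Every operator on the eigenspace lies in the complex span of $G$, so the map $[x\to y]\mapsto\hat y\hat x^*$ respects linear relations among cells. The displayed operator is the image of $f$, and so has rank at most $2$, a contradiction.
\end{proof}

\begin{lemma}[Rectangle Cell]\label{lem:rect}
Fix a congruence. Let $s$ be a nonthin matching and $t$ a nonthin color of width $1$. Put
\[
H=G_{\bar\delta}=G_{\bar\beta},\qquad H'=G_{\bar\alpha}=G_{\bar\gamma},
\]
and $F=[\alpha\to s(\delta)]=[s^*(\alpha)\to\delta]$. There are an element $g\in G_\gamma\setminus(H\cup F)$ and a cell $c\ne G_\gamma$ containing $g$ on which $f>0$. Moreover
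\[
c\subseteq H\cup F\cup G_\gamma,\qquad c\cap H'\subseteq H\cup G_\gamma,
\]
and every element of $c$ maps $\bar\alpha$ into $\bar s(\bar\delta)$.
\end{lemma}

\begin{proof}
The point $\gamma$ is unique, since $t(\alpha)$ lies in one class. The group $G_\gamma$ is not the union of its proper subgroups $G_\gamma\cap G_\alpha$ and $G_\gamma\cap H$. Take $g\in G_\gamma$ outside both. Then $g\notin F$ and $f(g)>0$, so Lemma~\ref{lem:dual} supplies $c$. Since $f(1)=0$, we have $c\ne G_\gamma$. The remaining claims can be read from~\eqref{eq:rect}.
\end{proof}

\begin{lemma}[Trivial Center]\label{lem:centerless}
If $M>1$ and every nonidentity color has valency at least $3$, then $G=S_M$ or $G$ has a split block.
\end{lemma}

Appendix~\ref{app:centerless} derives this from Lemmas~\ref{lem:one}, \ref{lem:least} and~\ref{lem:rect}.

\section{The Structure of Compact Groups}\label{sec:structure}

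We prove Proposition~\ref{prop:main} by induction on $M$. We pass to a quotient with classes of prime size and lift its lowest layer to $G$. Assume that $G$ is not regular.

\subsection{The Kernel}

By Lemma~\ref{lem:centerless}, we may assume that $Z\ne1$ or that some color has valency $2$. Choose a congruence $L$ with classes of prime size $p$ as follows.

\emph{Central case} ($Z\ne1$). Take the orbits of a subgroup of $Z$ of prime order.

\emph{Polygonal case} ($Z=1$). Let $k(s)=2$. The color joining the two points of $s(x)$ is symmetric, has valency at most $2$, and is not thin. It is a union of cycles, on each of which $G$ induces the full dihedral group. The cycles have odd length, because antipodal points would be joined by a thin color. For a prime $p$ dividing the length, take the regular $p$-gons inscribed in these cycles.

The group induced on a class is $\mathbb Z_p$ or $D_p$, and an intransitive subgroup of either has a fixed point. So two classes joined by an unsaturated color are joined by a matching. Matched points $x,y$ satisfy $N_x=N_y$, where $N$ is the kernel of $L$.

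The classes of the congruence generated by $L$ and all unsaturated colors will be called \emph{components}. Colors between distinct components are saturated, so Lemma~\ref{lem:inh}(i) gives an extension rule.

\begin{itemize}
\item[(Ext)] Let $g\in G$ stabilize a component $C$. If the restriction of $\bar g$ to $\bar C$, extended by the identity, lies in $\bar G$, then the restriction of $g$ to $C$, extended by the identity, lies in $G$.
\end{itemize}

Thus $N$ is the direct product of its restrictions $N^C$. Each $N^C$ is faithful on every class in $C$, so it is $\mathbb Z_p$ or $D_p$. If $C\ne\Omega$ and (Ext) applies to all of $G_x$ for $x\in C$, then $C$ is a split block.

Suppose that all colors of $\bar G$ inside $\bar C$ are thin. If $C\neq\Omega$, then $C$ is split. If $C=\Omega$, then $G_x=N_x$ has order $2$, and Lemma~\ref{lem:short}(ii) applies. So assume from now on that $\bar C$ contains a nonthin color. Then $G$ has a nonthin matching $s$.

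\begin{lemma}\label{lem:cyclic}
$N^C$ is cyclic of order $p$, and hence semiregular on $C$.
\end{lemma}

\begin{proof}
Suppose that $N^C=D_p$. Apply Lemma~\ref{lem:rect} in $C$, with $t$ a color of valency $2$ inside $L$, and write $c=gG_x$. On $gN$ only the term $G_\gamma$ of $f$ is nonzero. Hence $N_x\le N_\gamma$, and so $N_x=N_\gamma=N_\beta$. Let $n\in N_\gamma$ act on $C$ as a reflection. Then $cn=c$.

Take $h\in c$. If $h\notin H\cup H'$, then $h\alpha$ and $hn\alpha$ are distinct congruent points of $s(\delta)$, which is impossible. On $H\cap H'$, fixing $\gamma$ is equivalent to fixing $\beta$, so there $f=[\beta\to t(\delta)]-G_\delta$. If $h$ lies in this subgroup, then $h^{-1}\delta\in t(\beta)=\{\delta,n\delta\}$, and $f$ vanishes at $h$ or at $hn$. Therefore $c\subseteq H\triangle H'$. Its image in $\bar G$ contradicts Lemma~\ref{lem:short}(i).
\end{proof}

\subsection{The Leaves of the Quotient}

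Let $\bar B_1,\bar B_2,\dots$ be the translates of a minimal split block of $\bar G$. If there is no split block, use the single block $\bar\Omega$. Call these blocks, and their preimages $B_i$, the \emph{leaves}. As in the proof of Theorem~\ref{thm:groups}, the group induced on $\bar B_i$ has no split block, so it is elementary by induction.

In type (E1), put $K_i=\bar G_{[\bar B_i]}$. Otherwise let $K_i\le\bar G_{[\bar B_i]}$ be generated by the point stabilizers of the induced group. We record three properties.

\begin{itemize}
\item $\bar B_i$ is the support of $K_i$, so it is invariant under the center of $\bar G$. In type (E1) it is one orbit of that center.
\item An element of $\bar G$ that agrees with an element of $K_i$ at one point of $\bar B_i$ acts on $\bar B_i$ as an element of $K_i$.
\item In type (E3), $|A|\ge3$, since for $|A|=2$ the fixed set of a reflection is a split block. If $|A|=3$, then $K_i=S_3$ acts naturally on each orbit.
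\end{itemize}

An element $\bar u\ne1$ is \emph{indecomposable} if only $1$ and $\bar u$ fit $1+\bar u$. Cycles of $S_m$ are indecomposable. So are all nonidentity elements of $K_i$ in types (E1) and (E3). In (E3), an element lies in $|A|\ge3$ cells and shares at most one of them with any other element. In every type, $K_i$ has an indecomposable element that moves all points of $\bar B_i$.

\begin{lemma}[Gluing]\label{lem:glue}
Every leaf lies in a single component.
\end{lemma}

\begin{proof}
Suppose not. We first choose components $C\ne C'$, points $x_1,x_2\in C$ and $y_1,y_2\in C'$, and sets $P,Q\subseteq\bar G$.

If a component meets two leaves, commutativity gives such points with $x_1,y_1\in B_1$ and $x_2,y_2\in B_2$. Take indecomposable $\bar u\in K_1$ and $\bar v\in K_2$ moving all points of their leaves, and put $P=\{1,\bar u\bar v\}$ and $Q=\{\bar u,\bar v\}$.

Otherwise a leaf contains two components. Its type is not (E1), since $\bar C$ contains a nonthin color. In type (E3), let $P$ and $Q$ be the rotations and the reflections, and choose both pairs of points over a nonthin color of $\bar G$. In type (E2), let $P$ and $Q$ be the even and odd permutations of the letters $1,2,3$, and choose $x_j,y_j$ over the letter $j$.

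In all cases $\sum P=\sum Q$, and only elements of $P\cup Q$ fit this matrix. In any decomposition of it, the weights satisfy $\lambda_a+\lambda_b=1$ for all $a\in P$ and $b\in Q$. Agreement at $\bar x_j$ defines a bijection between $P$ and $Q$, and the bijections for $j=1,2$ differ at every element. The same holds for $\bar y_1,\bar y_2$.

Choose preimages $\tilde a,\tilde b\in G$. Let $e$ be the average of $N$, and let $e_C$ be the average of the subgroup of $N$ that is trivial on $C$. The matrix
\[
\X=\sum_{a\in P}\tilde a\,e_C+\sum_{b\in Q}\tilde b\,e_{C'}-\sum_{a\in P}\tilde a\,e
\]
acts as $\sum\tilde a$ on $C$, as $\sum\tilde b$ on $C'$, and as $\sum\tilde ae$ elsewhere. So it is nonnegative, and it projects to $\sum P$.

Fix $a_0\in P$ and $b_0\in Q$. Let $a_1\ne a_2$ in $P$ agree with $b_0$ at $\bar x_1$ and $\bar x_2$, respectively. A preimage of $b_0$ that fits $\X$ agrees with $\tilde a_1$ at $x_1$, and this determines it on $C$ by Lemma~\ref{lem:cyclic}. It must also agree with $\tilde a_2$ at $x_2$. Choose $\tilde a_2$ so that it does not. In the same way, choose the $\tilde b$ so that no preimage of $a_0$ fits $\X$. A decomposition of $\X$ now gives $\lambda_{a_0}=\lambda_{b_0}=0$, a contradiction.
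\end{proof}

\subsection{One Leaf per Component}

If the components are the leaves and $C\ne\Omega$, then (Ext) shows that $C$ is split. Suppose that $\Omega$ is the only leaf. Then $N$ is semiregular, so $G$ and $\bar G$ have point stabilizers of equal order. If $\bar G$ has type (E3), we finish by Lemma~\ref{lem:short}(ii). So let $\bar G=S_m\times A$ with $m\ge4$.

We claim that every color of width $1$ is thin. Otherwise apply Lemma~\ref{lem:rect}. Let $i$ and $j$ be the letters of $\alpha$ and $\delta$. The image of $c$ in $S_m$ is a cell on which $i$ is never sent to $j$. Such a cell prescribes either the image of $i$ or the preimage of $j$.

In the first case $c\subseteq H'$, since $g\in H'$. Then $c$ is covered by $H$ and $G_\gamma$. In the second case $c$ misses $H$. It is then covered by $H'$ and one cell $[x\to\delta]\subseteq F$, which differs from $c$ because $g\notin F$. In both cases the shares add up to at most $1/(m-1)+1/2<1$. This proves the claim.

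So $Z$ has $m$ orbits, one over each letter, and the matching $s$ has the least nonthin valency $m-1$. The points of $s(\delta)$ lie in distinct $Z$-orbits. Lemma~\ref{lem:least} gives a congruence whose classes have size $m$ and meet each $Z$-orbit once. The central group $Z$ is regular on these classes, so $G$ is the direct product of $Z$ and the kernel of this congruence. Hence $G=S_m\times Z$ has type (E2).

\subsection{Several Leaves per Component}

Fix a component $C$ and put $V=N^C$. A \emph{lift} of an element of $\bar G$ that stabilizes $\bar C$ is the restriction to $C$ of one of its preimages. The lifts form a coset of $V$.

\begin{lemma}[Lifting]\label{lem:lift}
If $C$ contains at least two leaves, then the leaves are split blocks of $G$, except possibly in the following situation. We are in the central case, $p=2$, the leaves have type (E1) with $|K_j|=2$, and for some distinct $B_i,B_j\subseteq C$ no lift of the generator of $K_j$ is trivial on $B_i$.
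\end{lemma}

The proof is in Appendix~\ref{app:lift}. It remains to treat the exception. Write $V=\langle z\rangle$ and $K_l=\langle\bar u_l\rangle$. Some lift $u_j$ fixes a point $\delta\in B_i$ and moves a point $\beta\in B_i$. So $t=r(\delta,\beta)$ satisfies
\begin{equation}\label{eq:t}
t(\delta)=\{\beta,z\beta\}.
\end{equation}

\emph{Every other leaf of $C$ behaves like $B_j$.} Let $\theta$ be a lift of the central element of $\bar G$ that takes $\bar\delta$ to $\bar\beta$. The map $h\mapsto[h,\theta]$ is a homomorphism from $G^C$ to $V$ that is trivial on $V$. An element fixing $\delta$ moves $\beta$ exactly when its image is $z$. The $\bar u_l$ with $B_l\subseteq C$ are conjugate under $G_C$. Hence for each such $l\ne i$, the lift of $\bar u_l$ that fixes $\delta$ moves $\beta$.

\emph{We may assume that there is a matching of valency $2$.} Let $s$ be a nonthin matching of least valency, and suppose that $\Delta=s(\delta)$ has more than two points. Take $\alpha\in\Delta$, say $\alpha\in B_l$. Then $l\ne i$, and the lift of $\bar u_l$ fixing $\delta$ exchanges $\alpha$ with a point $\alpha'\in\Delta$. The color $q=r(\alpha,\alpha')$ is symmetric and has width $1$.

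The sets in Lemma~\ref{lem:one}(b) have at most one point in each class, so that hypothesis holds by minimality of $s$. Hence $q$ or another nonidentity color is full in $\Delta$. A full nonidentity color is a matching of valency less than $|\Delta|$, so it is thin. This gives a nontrivial subgroup of $Z$ that preserves $\Delta$ and does not contain $z$. Thus $Z$ has a second subgroup of prime order.

Repeat this section, up to~\eqref{eq:t}, with that subgroup. Either the proposition follows, or we obtain a suborbit $\{\beta',z'\beta'\}$ with $z'\in Z\setminus\langle z\rangle$. Its color is a matching of valency $2$ for $L$.

\emph{Conclusion.} Let $s$ be such a matching, with $\alpha\in s(\delta)\cap B_l$. Lemma~\ref{lem:two} gives $G_\delta\cap G_\alpha=G_\delta\cap G_\beta$. A third leaf in $C$ would supply an element that fixes $\delta$ and $\bar\alpha$, hence $\alpha$, and moves $\beta$. So $C=B_i\cup B_l$.

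The group $\bar G_{\bar\delta}$ is trivial on $\bar B_i$. On $\bar B_l$ it is semiregular with an orbit of size $2$, so it acts there as $K_l$. If $C\ne\Omega$, then $C$ is split by (Ext). If $C=\Omega$, then $|G_\delta|=2$ and $G$ has type (E3). This proves Proposition~\ref{prop:main}. \hfill$\square$

\section{Algorithm}

\begin{algorithm}[t]
\caption{Exactness Test and Group Recovery}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Balanced $\R$ with entries in $\mathbb Q(\sqrt{-1})$
\FOR{$1\le i<y\le M$}
\STATE Form the face of $\D(\R)$ with entry $1$ at $i\to y$ and at $j\to j$ for all $j<i$
\STATE If it is nonempty, store one vertex; reject if the vertex is fractional
\ENDFOR
\STATE Let $G$ be generated by the stored permutations
\STATE Reject unless $G$ is transitive with $\dim\mathcal W$ colors
\WHILE{$G$ is not elementary}
\STATE Fix $x$, and let $k$ be the least nonthin valency
\STATE For $\ell\in\{1,k\}$, let $B^{(\ell)}$ be the union of the $G_x$-orbits of size at most $\ell$
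\STATE Reject unless one of these is a split block $B$ with $G^B$ elementary
\STATE Record $G^B$ and replace $G$ by $G/N_B$
\ENDWHILE
\RETURN the stored permutations and the layers
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Polynomial-Time Recognition]\label{thm:alg}
Algorithm~\ref{alg} runs in polynomial time and accepts exactly the compact balanced matrices. When it accepts, it returns generators of $\Aut(\R)$. In particular, compact regular graphs can be recognized in polynomial time.
\end{theorem}

\begin{proof}
A fractional vertex shows that $\R$ is not compact. If none is found, the stored permutations give coset representatives for every step of the chain of pointwise stabilizers in $\Aut(\R)$, so they generate it. By Theorem~\ref{thm:matrices}, step~6 is correct, and it remains to test whether the multiplicity-free group $G$ is compact.

By Lemma~\ref{lem:suff}, step~11 does not change the answer. Suppose that $G$ is compact and not elementary, and let $B\ni x$ be a minimal split block. In type (E1), $B=Zx=B^{(1)}$. In types (E2) and (E3), the nontrivial $G_x$-orbits in $B$ have size $m-1$ and $2$, respectively. The orbits outside $B$ are invariant under the other conjugates of $G_{[B]}$, so they have size at least $m$ and $|A|\ge3$, respectively. Hence $B=B^{(k)}$, and step~10 does not reject.

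Each pass at least halves the degree. Vertices are found by linear programming~\cite{schrijver}. The remaining tests need only linear algebra and the computation of orbits, orders, stabilizers of points and blocks, normal closures and membership, all of which take polynomial time~\cite{seress}. For (E2), one reads $Z$ from the thin colors and checks that $G=K\times Z$, with $K$ acting faithfully as the full symmetric group on each orbit. For (E3), the group has only $2M$ elements.
\end{proof}

\section{Discussion}

\subsection{Consequences for Group Selection}

The transitive families of~\cite{dc} are all layered. The group $\mathbb Z_n$ has type (E1), $D_n$ has type (E3), and an iterated wreath product of symmetric groups has one layer for each level. Theorem~\ref{thm:groups} says how far this list extends for the basis-free relaxation. It makes no claim about the sequential procedure of~\cite{dc} with a fixed basis.

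In the generative model of~\cite{dc}, $\R$ is the average over $G$ of a random Hermitian matrix with a density. If $G$ is multiplicity-free, then $\R$ almost surely generates the commutant of $G$. So the relaxation is almost surely exact if the group of color-preserving permutations is layered, and almost surely inexact otherwise.

Natural symmetries can fail. For odd $m,n\ge3$, consider $D_m\times D_n$ on a toroidal array. Its point stabilizers have order $4$, so it is not elementary. Every nonidentity element moves more than half of the points, so it has no split block. It is therefore not compact, although both factors are.

\subsection{Open Problems}

\begin{itemize}
\item[(P1)] \textbf{Repeated constituents.} Classify the transitive compact groups that are not multiplicity-free. Our proof uses commutativity to obtain kernels and rectangles, and we do not claim that the list is complete without it.
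\item[(P2)] \textbf{Irregular graphs.} Determine the complexity of recognizing all compact graphs.
\item[(P3)] \textbf{Noise.} Bound the perturbation of a compact matrix under which its layers can still be recovered efficiently.
\end{itemize}

\section{Conclusion}

For a balanced matrix, the commutator relaxation is exact precisely when the spectrum has no coincidences beyond those forced by a transitive symmetry group, and that group is built from regular, symmetric and dihedral layers. Whether both conditions hold can be decided in polynomial time. This settles the characterization and recognition of compact graphs in the regular case.

\appendix
\titleformat{\section}{\normalfont\large\scshape\centering}{\appendixname~\thesection.}{0.5em}{}

\section{Colors of least valency}\label{app:least}

We prove Lemma~\ref{lem:least}. A full nonidentity color in $s(\delta)$ would have valency less than $k$, and so would be thin. By Lemma~\ref{lem:one}(a), all pairs of distinct points of $s(\delta)$ therefore have one color $\rho$. By commutativity,
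\[
\A_s^T\A_s=\A_s\A_s^T=k\I+\lambda\A_\rho,\quad \lambda k(\rho)=k(k-1).
\]
Since $k(\rho)\ge k$, we have $1\le\lambda\le k-1$.

If $\lambda=k-1$, then $k(\rho)=k$. The $k$ sets $s(x)$ containing a point $\alpha$ are distinct, so they supply all $(k-1)$-subsets of $\rho(\alpha)$. As $k\ge3$, the set $\{\alpha\}\cup\rho(\alpha)$ is a $\rho$-clique, and these cliques form the required congruence. We assume $\lambda\le k-2$ and derive a contradiction.

\emph{A minimal cover.} Take $r(\delta,\alpha)=\rho$, $\beta\in s(\delta)$ and $q=s^*$. The mixed cover $E$ has index sets
\[
Y_0=s(\delta)\setminus s(\alpha),\qquad X_0=s^*(\beta)\setminus\delta,
\]
of sizes $k-\lambda$ and $k-1$. Let $c\subseteq E$ be a cell other than a row or column cell. If $O=\{y\}$, then $y\in s(\alpha)$ and $O'=s^*(\beta)$, contrary to~\eqref{eq:partner}. So $|O|\ge k$ and $c$ meets a column cell. Then $|O'|>1$, so $|O'|\ge k$ and $c$ also meets a row cell.

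Among these cells, which include $G_\delta$, choose one that meets the fewest row and column cells. Let their index sets be $Y$ and $X$, of sizes $a,b\ge1$. By Lemma~\ref{lem:dual},
\begin{equation}\label{eq:twopart}
[\beta\to Y]+[X\to\alpha]=\sum_{j=1}^{a+b}c_j,
\end{equation}
where the cells $c_j=[\gamma_j\to\delta_j]$ are disjoint and include the chosen one. None is a row or column cell. By minimality, each meets all $a+b$ cells on the left. No share exceeds $1/k$, so $a+b\ge k$.

\emph{A count.} Let $\psi(g)$ be the number of pairs $(x,y)\in X\times Y$ with $r(gx,y)=s$. We add the means of $\psi$ over the cells on each side of~\eqref{eq:twopart}.

Write $O_j,O'_j$ for the suborbits of $c_j$. We have $O'_j\cap s^*(\beta)=X$. Applying elements of $c_j$ gives
\begin{equation}\label{eq:b}
|G_{\delta_j}\alpha\cap s^*(y)|=b\qquad(y\in O_j).
\end{equation}
For $x\in X$, the point $gx$ is uniform in $G_{\delta_j}\alpha$, so the mean over $c_j$ is $ab^2/|O'_j|$. The $c_j$ partition a column cell, so $\sum_j1/|O_j'|=1$. The right side therefore contributes $ab^2$.

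On $[\beta\to y]$, each $gx$ is uniform in $s^*(y)$, and the mean is $b(1+(a-1)\lambda/k)$. On $[x\to\alpha]$, the point $x$ contributes nothing and the other points of $X$ have images uniform in $\rho(\alpha)$. The mean is at most $a(b-1)k/k(\rho)$. Adding these and dividing by $ab$,
\[
(b-1)\,\frac{k-1-\lambda}{k-1}\le(a-1)\,\frac{\lambda}{k}.
\]
Since $a-1\le k-1-\lambda$, this gives $b\le\lambda$. Together with $a+b\ge k$, it forces $b=\lambda$ and $Y=Y_0$. There are then $k$ cells $c_j$, all shares equal $1/k$, and $|O_j|=|O'_j|=k$. Each $O_j$ consists of $Y_0$ and $\lambda$ points of $s(\alpha)$.

\emph{The equality case.} Put $n_j=|O_j\cap s(\alpha)\cap s(\delta)|$. Averaging the event $g\beta\in s(\alpha)\cap s(\delta)$ over both sides of~\eqref{eq:twopart} shows that the mean of the $n_j$ is $\lambda^2/k$.

If $\delta\in G_{\delta_j}\alpha$, then $|O_j\cap s(\delta)|=|O_j\cap s(\alpha)|=\lambda$. So $n_j=2\lambda-k<\lambda^2/k$. Otherwise, by~\eqref{eq:b}, each set $s^*(y)$ with $y\in O_j$ has at most $k-\lambda$ points in $G_{\delta_j}\delta$. Hence
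\[
|G_{\delta_j}\delta|\,(k-\lambda+n_j)\le k(k-\lambda).
\]
Here $G_{\delta_j}\ne G_\delta$, since $|G_{\delta_j}\alpha|=k<k(\rho)$. So $|G_{\delta_j}\delta|\ge k$ and $n_j=0$. Every $n_j$ is thus below the mean, which is impossible. \hfill$\square$

\section{Groups with trivial center}\label{app:centerless}

We prove Lemma~\ref{lem:centerless}. Lemma~\ref{lem:least} gives a congruence with classes of size $m\ge4$ and a single nonidentity color $\rho$ inside them. Every nonidentity color has valency at least $m-1$. It suffices to show that all colors between distinct classes are saturated. By Lemma~\ref{lem:inh}(i), $G$ then contains the symmetric group of each class, and the conclusion follows.

Suppose otherwise, and let $w$ be the least width of an unsaturated color between distinct classes.

\emph{Step 1: there is a matching of width $w$.} Among these colors of width $w$, choose $s$ of least degree $d$. Then $d\le m/2$, and $w\ge2$ because $wd\ge m-1$. By minimality, a set meeting $w$ classes in $d$ points each has no proper subset that is a suborbit of size greater than $1$.

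If $d\ge2$, then $\rho$ occurs in $s(\delta)$ and is not full. Lemma~\ref{lem:one}(b) shows that a color between two classes is full in $s(\delta)$, which produces such a proper subset. So $d=1$, and $w\ge3$.

\emph{Step 2: if $q$ is a matching of width $w$, the other pairs over $\bar q$ form one color.} Otherwise some color $s\ne q$ over $\bar q$ has degree $d\le(m-1)/2$. Form the mixed cover with $r(\delta,\alpha)=s$ and $\beta\in\rho(\delta)$. Then $|Y|=m-2$, and~\eqref{eq:partner} applied to $G_\delta$ gives $|X|=wd/(m-1)\le w/2$.

The set $X$ has at most one point in each class. So the columns have share at most $1/2$ in any partner: its suborbit $O'$ has degree at least $2$, or has size at least $w$, or is a single point outside $X$. Hence at least half of $O$ lies in $\bar\delta$, and $O$ has width at most $2$. If the width were $2$, then~\eqref{eq:partner} would make $O$ a matching, contrary to $w\ge3$. So every partner lies in $G_{\bar\delta}$. But a column cell sends $\beta$ into $w$ different classes, a contradiction.

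\emph{Step 3.} Apply Lemma~\ref{lem:rect} with $t=\rho$ and a matching $s$ of width $w$, and write $c=gG_x$. The coset $c\cap H'$ is covered by $H$ and $G_\gamma$, and it does not lie in $H$. Either it lies in $G_\gamma$, or each of the two groups contains half of it. Accordingly $r(x,\gamma)$ has degree $1$ or $2$.

This color is not $\rho$, and it is not the identity because $c\ne G_\gamma$. Its width is at most $w$ by Lemma~\ref{lem:rect}, hence equal to $w$. By Step~2, the degree $d$ of $r(x,\alpha)$ is $m-1\ge3$ in the first case, and at least $2$ in the second.

At most a fraction $1/d$ of $c\setminus H'$ lies in $F$, and the rest lies in $H$. In the two cases, the share of $H$ in $c$ is therefore at least
\[
\frac23\Bigl(1-\frac1w\Bigr)\ge\frac49
\quad\text{or}\quad
\frac12\Bigl(1-\frac1w\Bigr)+\frac1{2w}=\frac12 .
\]
That share is the reciprocal of the width of $c^{-1}\delta$, and $c\not\subseteq H$. So the width is $2<w$, and $c^{-1}\delta$ is saturated. Then $F\setminus H$ has share at most $1/(2m)\le1/8$, while $G_\gamma$ has share at most $1/3$. As $\frac12+\frac18+\frac13<1$, the sets $H$, $F$ and $G_\gamma$ do not cover $c$, a contradiction. \hfill$\square$

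\section{Lifting the leaves}\label{app:lift}

We prove Lemma~\ref{lem:lift}. All leaves below lie in $C$. Let $\hat V$ be the sum of the elements of $V$.

Suppose that a combination $\X$ of lifts is nonnegative on $C$, and that the corresponding combination $\bar\X$ in $\bar G$ is nonnegative. Choose preimages in $G$ and multiply on the right by the average $e_C$ from Lemma~\ref{lem:glue}. The result is nonnegative on all of $\Omega$. So one nonnegative combination of elements of $G$ gives both $\X$ on $C$ and $\bar\X$ on $\bar\Omega$. We call it a \emph{decomposition} of $\X$.

\subsection{Lifting a Pair}

\begin{lemma}\label{lem:pair}
Let $\bar u\in K_i$ and $\bar v\in K_j$ be indecomposable, with $i\ne j$. If some lift of one has no fixed point over the support of the other, then $\bar u$ and $\bar v$ have lifts with disjoint supports.
\end{lemma}

\begin{proof}
Say that the lift $v$ has no fixed point over $\supp\bar u$, and let $u$ be any lift of $\bar u$. Then $\hat Vu+\hat Vv-v-1\ge0$. A decomposition has the form $\varphi_1+\varphi_2u+\varphi_3v+\varphi_4uv$, where the $\varphi$ are nonnegative combinations of elements of $V$. On each class over $\supp\bar u$,
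\[
(\hat V-1-\varphi_3)\,v=1+\varphi_1 .
\]
The left side is nonpositive at $x\to vx$, and the right side is positive at $x\to x$. So neither coefficient function on $V$ is constant.

If $v$ acted on the class as a reflection, with $p$ odd, a function of $x+y$ would equal a nonconstant function of $y-x$. That is impossible. So $v$ acts on the class as an element of $V$. Since $p$ is prime, the equation determines this element independently of the class. Thus some lift $v'$ is trivial over $\supp\bar u$.

Now $\hat Vu+v'-1\ge0$. A decomposition consists of lifts of $\bar u$, of total weight $p-1$, and lifts of $\bar u\bar v$, of total weight $1$. Each of the latter agrees with $v'$ over $\supp\bar v$. So there is only one, and it is $u'v'$ for a lift $u'$ of $\bar u$. Comparing entries over $\supp\bar u$ shows that the remaining terms add up to $\hat Vu-u'$. Hence $u'+v'=1+u'v'$, and every point of $C$ is fixed by $u'$ or by $v'$.
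\end{proof}

The hypothesis also holds if some lift is trivial over the other support, since we may multiply that lift by a generator of $V$.

\subsection{Two Leaves}

In the polygonal case, $\bar G$ has trivial center. Indeed, let $B\subseteq C$ be the preimage of an orbit of that center, and suppose that it contains two classes. Colors between its classes are saturated, since a matching there would be thin. By parts (iv) and (i) of Lemma~\ref{lem:inh}, $G^B$ contains an element that reflects one class and is trivial on the others. This element both inverts and centralizes $V$, which is absurd.

We now show that, outside the exception in Lemma~\ref{lem:lift},
\begin{itemize}
\item[$(*)$] for $i\ne j$, every element of $K_j$ has a lift that is trivial on $B_i$.
\end{itemize}
It suffices to treat indecomposable generators $\bar v$ of $K_j$. Let $v$ be a lift. In Cases 2 and 3, $A$ denotes the rotation group in type (E3), where $|A|\ge4$, and $K_i$ itself in type (E1). It is semiregular on $\bar B_i$.

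\emph{Case 1: $K_i=S_m$ with $m\ge3$, acting naturally on each orbit.} Let $\bar v$ be a transposition and $\bar u\in K_i$ a $3$-cycle. In the central case, write $\bar u$ as a commutator in $K_i$. The commutator of the corresponding lifts is trivial outside $B_i$. In the polygonal case, $\bar G$ has no nonidentity thin color, so $\supp\bar v$ consists of two classes. Lifts of $\bar u$ centralize $V$, because $\bar u$ has odd order. At most two of the $p\ge3$ lifts therefore have a fixed point in those classes.

In both cases Lemma~\ref{lem:pair} gives a lift of $\bar v$ that is trivial over $\supp\bar u$. A lift is determined by its action on one class, and overlapping $3$-cycles cover $\bar B_i$. This proves $(*)$.

\emph{Case 2: some $\bar u\in A$ has order at least $3$.} Since $u$ and $u^{-1}$ have the same fixed points,
\[
\X=\hat Vu-u+u^{-1}+\hat Vv-1\ge0 .
\]
A decomposition has total weight $2p-1$. Weight $p$ moves a given class of $B_i$, and weight $p$ moves a given class in $\supp\bar v$. So some term $h$ moves both. It does not act on $\bar B_i$ as a reflection, because a reflection agrees somewhere with each of at least four rotations. Hence $\bar h=\bar u^{\pm1}\bar v$.

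If $\bar h=\bar u^{-1}\bar v$, then $uh$ is a lift of $\bar v$ trivial on $B_i$. If $\bar h=\bar u\bar v$, then $u^{-1}h$ has no fixed point in $B_i$, and Lemma~\ref{lem:pair} gives $(*)$.

\emph{Case 3: $A$ is an elementary Abelian $2$-group.} Then $\bar G$ has nonidentity thin colors, so we are in the central case. If $p$ is odd, $v^p$ is the required lift. Let $p=2$ and $V=\langle z\rangle$. If $|A|=2$, the failure of $(*)$ is the stated exception.

Otherwise take a subgroup $\{1,\bar u_1,\bar u_2,\bar u_3\}$ of $A$ and lifts with $u_1u_2u_3=1$. There are four such choices. Every point of $C\setminus B_i$ is fixed by some $u_l$, so
\[
\X=u_1+u_2+u_3+v+zv-1\ge0 .
\]
We can arrange that no term of a decomposition acts on $\bar B_i$ as a reflection. This is automatic unless the type is (E3) and $|A|=4$.

In that case fix a reflection $b$, and let it agree with $1,\bar u_1,\bar u_2$ at $\bar x_0,\bar x_1,\bar x_2$. A lift of $b$ or of $b\bar v$ that fits $\X$ agrees with $z$ at $x_0$, which determines it. It must also agree with $u_1$ at $x_1$ and with $u_2$ at $x_2$. Each of the two candidates does so for just one of the four choices, and we take a different choice. On $\bar B_i$, the weights of any rotation and any reflection add up to $1$. As $b$ has weight $0$, so does every reflection.

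The total weight is $4$. Weight $3$ moves a given class of $B_i$, and weight $2$ moves a given class in $\supp\bar v$. So some term $h$ has $\bar h=\bar u_l\bar v$. It agrees with $u_l$ on $B_i$, and $u_l^{-1}h$ is the required lift.

\subsection{All Leaves}

Assume $(*)$, and let $\sigma_{ji}(\bar v)$ be the unique lift of $\bar v\in K_j$ that is trivial on $B_i$. Each $\sigma_{ji}$ is a homomorphism. For $i,l\ne j$, write $i\sim_j l$ if $\sigma_{ji}=\sigma_{jl}$. For distinct $i,j,l$ we have
\begin{equation}\label{eq:between}
i\sim_j l\quad\text{or}\quad j\sim_i l .
\end{equation}
Otherwise there would be indecomposable $\bar u\in K_i$ and $\bar v\in K_j$ such that $\sigma_{ij}(\bar u)$ and $\sigma_{ji}(\bar v)$ both move every point of $B_l$. By Lemma~\ref{lem:pair} and uniqueness, however, these two lifts have disjoint supports.

The relations $\sim_j$ are conjugate under $G_C$. Suppose that they have at least two classes. Let $P$ be a smallest class of $\sim_j$, and take $i\in P$. By~\eqref{eq:between}, every $l\notin P$ satisfies $j\sim_i l$. A class of $\sim_i$ not containing $j$ therefore lies in $P\setminus\{i\}$, contrary to minimality.

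So $\sigma_{ji}$ does not depend on $i$, and its values are trivial on $C\setminus B_j$. By (Ext), they give a subgroup $U\le G_{[B_j]}$ that maps onto $K_j$.

\subsection{The Leaves Are Split}

Let $\alpha\in B_j$ and $g\in G_\alpha$. Choose $u_0\in U$ that agrees with $g$ on $\bar B_j$, and put $h=u_0^{-1}g$. Since $C\ne B_j$, a matching joins $\alpha$ to a point outside $B_j$. The element $u_0$ fixes that point and the class $\bar\alpha$, so it fixes $\alpha$. Hence $h$ fixes $\alpha$ and every class of $B_j$.

Take $u\in U$ such that $\bar u$ is indecomposable and moves every point of $\bar B_j$. Then $\hat Vh+u-1\ge0$, and $p\bar h+\bar u-1\ge0$. Let $h'$ be a term of a decomposition that moves a class of $B_j$. Then $\bar h'=\bar u\bar h$, and $h'$ agrees with $u$ on $B_j$. So $\bar h$ has a lift that is trivial on $B_j$.

It follows that $h$ acts on $B_j$ as an element of $V$. As $h$ fixes $\alpha$, it is trivial there. Thus $g$ agrees on $B_j$ with $u_0\in G_{[B_j]}$, and $B_j$ is split. \hfill$\square$

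\begin{thebibliography}{99}\small

\bibitem{ad} M.~A. Thornton, ``Algebraic diversity: Group-theoretic spectral estimation from single observations,'' arXiv:2604.03634, 2026.

\bibitem{dc} M.~A. Thornton, ``Polynomial-time optimal group selection via the double-commutator eigenvalue problem,'' arXiv:2605.00834, 2026.

\bibitem{t86} G.~Tinhofer, ``Graph isomorphism and theorems of Birkhoff type,'' \emph{Computing}, vol.~36, 1986.

\bibitem{t91} G.~Tinhofer, ``A note on compact graphs,'' \emph{Discrete Appl. Math.}, vol.~30, 1991.

\bibitem{akrv} V.~Arvind, J.~K\"obler, G.~Rattan, and O.~Verbitsky, ``Graph isomorphism, color refinement, and compactness,'' \emph{Comput. Complexity}, vol.~26, 2017.

\bibitem{st} H.~Schreck and G.~Tinhofer, ``A note on certain subpolytopes of the assignment polytope associated with circulant graphs,'' \emph{Linear Algebra Appl.}, vol.~111, 1988.

\bibitem{godsil} C.~D. Godsil, ``Compact graphs and equitable partitions,'' \emph{Linear Algebra Appl.}, vol.~255, 1997.

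\bibitem{bcgs} P.~Baptista, G.~Coutinho, C.~Godsil, and S.~Schmidt, ``Compact graphs and quantum automorphisms,'' arXiv:2606.13928, 2026.

\bibitem{dym} N.~Dym, ``Exact recovery with symmetries for the doubly stochastic relaxation,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~2, 2018.

\bibitem{brualdi} R.~A. Brualdi, ``Some applications of doubly stochastic matrices,'' \emph{Linear Algebra Appl.}, vol.~107, 1988.

\bibitem{ekp} S.~Evdokimov, M.~Karpinski, and I.~Ponomarenko, ``Compact cellular algebras and permutation groups,'' \emph{Discrete Math.}, vol.~197/198, 1999.

\bibitem{bhnp} B.~Baumeister, C.~Haase, B.~Nill, and A.~Paffenholz, ``Polytopes associated to dihedral groups,'' \emph{Ars Math. Contemp.}, vol.~7, 2014.

\bibitem{muz} M.~Muzychuk, ``A wedge product of association schemes,'' \emph{European J. Combin.}, vol.~30, 2009.

\bibitem{gp} R.~M. Guralnick and D.~Perkinson, ``Permutation polytopes and indecomposable elements in permutation groups,'' \emph{J. Combin. Theory Ser. A}, vol.~113, 2006.

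\bibitem{chsh} J.~F. Clauser, M.~A. Horne, A.~Shimony, and R.~A. Holt, ``Proposed experiment to test local hidden-variable theories,'' \emph{Phys. Rev. Lett.}, vol.~23, 1969.

\bibitem{schrijver} A.~Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{seress} \'A.~Seress, \emph{Permutation Group Algorithms}. Cambridge University Press, 2003.

\end{thebibliography}

\end{document}
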